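# THE SEQUENTIAL DUAL OF THE ISOTONIC REGRESSION PROBLEM

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

A plant receives orders at rate $g_i\ge 0$ in the $i$th of $k$ periods, which has length $w_i>0$. No order can be worked on before it arrives, and all must be filled by the end of the last period. If producing at rate $y$ costs $\Theta(y)$ per unit time, with $\Theta$ convex, the plant has to

$$\text{Minimize}\quad \sum_{i=1}^k\Theta(y_i)w_i \tag{1.1}$$

$$\text{Subject to}\quad y\ge0,\qquad \sum_{j\le i}y_jw_j\le\sum_{j\le i}g_jw_j\quad(1\le i\le k),\quad\text{with equality for } i=k .$$

Barlow and Brunk (1970, Theorem 3.4) treat (1.1), and its analogue for any partial order, as the dual of the isotonic regression problem. They show that one vector, the isotonic regression $g^*$, solves it for every convex $\Theta$ [cf. Veinott (1971), Fujishige (1980)]. But $g_1^*$ may depend on $g_k$, so the plant cannot use this solution unless it foresees its orders. We require $y_i$ to be a function of $g_1,\dots,g_i$ alone, and call this the sequential dual problem. How much is then lost, and how much of the independence from $\Theta$ remains?

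The closest earlier work concerns the costs $\Theta(y)=y^\alpha$, $\alpha>1$, in the speed scaling model of Yao, Demers and Shenker (1995), where each order has its own deadline. Bansal, Kimbrel and Pruhs (2007) give sequential rules whose costs are at most $\alpha^\alpha$ and $2(\alpha/(\alpha-1))^\alpha e^\alpha$ times the minimum. Bansal, Chan, Katz and Pruhs (2012) prove that no factor below $e^{\alpha-1}/\alpha$ is possible, and attain about $6.7$ for $\alpha=3$. The online isotonic regression of Kotłowski, Koolen and Malek (2016) is a prediction problem and does not involve the dual constraints.

We solve the sequential dual problem for nonnegative data and every continuous convex $\Theta$ on $[0,\infty)$. A rule is measured against $\sum\Psi(g_i^*)w_i$, where $\Psi$ is any continuous function. Thus $\Psi=\Theta$ measures regret and $\Psi=C\Theta$ measures a ratio. The partial order and weights are known to the rule, and the exact values below refer to the worst case over all finite partial orders and weights.

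Section 3 associates a linear transformation $T_m$ with certain nondecreasing step functions $m$. For data with $g^*\le\max m$, on any partial order, one rule achieves

$$\sum\Theta(y_i)w_i\le\sum T_m\Theta(g_i^*)w_i\qquad\text{for all convex }\Theta .$$

On a suitable simple order, every rule meets one data vector for which the reverse inequality holds for all convex $\Theta$. This is the sequential form of the Barlow–Brunk theorem: neither the rule nor the least favorable data depend on the cost. We then show that these inequalities determine the minimax value for every pair $(\Theta,\Psi)$ when $g^*$ is bounded. They also decide exactly which pairs can be guaranteed when it is not. Under smoothness and strict convexity conditions the value is read from one delay differential equation.

Section 4 gives applications to least squares, production, consumption, and speed scaling with any superlinear convex power function. Section 5 finds all the ratios that a single rule can guarantee simultaneously for the costs $y^\alpha$, $\alpha>1$. In this sense the invariance fails, since no rule is best for two different exponents.

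## 2. SEQUENTIAL PROPERTIES OF THE ISOTONIC REGRESSION

A *design* consists of $\Omega=\{1,\dots,k\}$, weights $w_i>0$, and a partial order $\preceq$ such that $i\preceq j$ implies $i\le j$. A set $U$ is an *upper set* if $i\in U$ and $i\preceq j$ imply $j\in U$. Complements of upper sets are *lower sets*. We write $f(A)=\sum_{i\in A}f_i$ and

$$\Phi(f)=\max\{f(U): U\text{ an upper set, possibly empty}\}.$$

The isotonic regression $g^*$ is the weighted least squares projection of $g$ on the cone of order preserving vectors. It satisfies $\sum_U(g_i-g_i^*)w_i\le0$ for every upper set $U$, with equality when $U=\{g^*>\mu\}$ [Barlow and Brunk (1970), (2.3) and (2.7)]. Hence, with $x_i=g_iw_i$,

$$\Phi(x-\mu w)=\sum_{i=1}^k(g_i^*-\mu)_+w_i. \tag{2.1}$$

For a simple order, $g^*$ is the slope of the greatest convex minorant of the cumulative sum diagram.

**Definition:**

A vector $y\ge0$ is *feasible* for $g\ge 0$ if $\sum_Ly_iw_i\le\sum_Lg_iw_i$ for every lower set $L$, with equality for $L=\Omega$; that is, if $g-y$ lies in the dual cone. A *rule* on a set of nonnegative data vectors assigns a feasible $y$ to each $g$ in such a way that $y_i$ depends only on $g_1,\dots,g_i$. A *cost* is a continuous convex function $\Theta$ on $[0,\infty)$, and $\theta$ denotes its right derivative.

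The mean of a randomized rule is a rule, and its cost is at most the expected cost of the original. All our lower bounds therefore cover randomized rules.

The first lemma divides each observation among the levels of $g^*$ at the moment it arrives. Let $x^{(j)}=(x_1,\dots,x_j,0,\dots,0)$ and

$$e_j(\mu)=\Phi(x^{(j)}-\mu w)-\Phi(x^{(j-1)}-\mu w),\qquad\mu\ge0 .$$

**Lemma 2.1:**

Let $x\ge0$ and $w\ge0$; zero weights are allowed here. Then $e_j$ is nonnegative and nonincreasing, $e_j(0)=x_j$, and $\sum_je_j(\mu)=\Phi(x-\mu w)$. For every upper set $U$,

$$\sum_{j\in U}[x_j-e_j(\mu)]\le\mu w(U). \tag{2.2}$$

**Proof:**

We use a standard lattice inequality [cf. Topkis (1978)]: if $f\le f'$ and $d\ge0$, then

$$\Phi(f+d)-\Phi(f)\le\Phi(f'+d)-\Phi(f'). \tag{2.3}$$

Indeed, if $U$ attains $\Phi(f+d)$ and $U'$ attains $\Phi(f')$, then

$$(f'+d)(U\cup U')+f(U\cap U')\ge(f+d)(U)+f'(U').$$

Inequality (2.3) shows that $e_j$ is nonincreasing. For $j\in U$ it also gives

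$$e_j(\mu)\ge\Phi(x^{(j)}1_U-\mu w)-\Phi(x^{(j-1)}1_U-\mu w).$$

Summing over $j\in U$, we get $\sum_Ue_j(\mu)\ge\Phi(x1_U-\mu w)\ge x(U)-\mu w(U)$, which is (2.2). The other assertions follow directly from the definition. ||

**Lemma 2.2:**

Let $x\ge0$ satisfy $x(U)\le\mu w(U)$ for all upper sets. There is a vector $z$ with $0\le z\le\mu w$ such that $z(L)\le x(L)$ for all lower sets and $z(\Omega)=x(\Omega)$. It can be chosen so that $z_i$ depends on $x$ only through $x_1,\dots,x_i$.

**Proof:**

Define successively

$$z_i=\min\Big\{\mu w_i,\ \min_L\,[x(L)-z(L\setminus\{i\})]\Big\},$$

where $L$ runs over the lower sets whose largest index is $i$. Each $L\setminus\{i\}$ is a lower set, so by induction $z\ge0$ and $z(L)\le x(L)$ for all lower sets.

The lower sets on which equality holds are closed under union. Let $L_0$ be the largest. If $i\notin L_0$, then $z_i=\mu w_i$. Thus $z(\Omega)=x(L_0)+\mu w(\Omega\setminus L_0)\ge x(\Omega)$. ||

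**Lemma 2.3:**

Fix a design and a family of pairs $(\Theta,\Psi)$, each $\Theta$ a cost. Suppose that for every $\varepsilon>0$, every finite subfamily and every finite set of nonnegative data vectors, some rule on that set satisfies

$$\sum\Theta(y_i)w_i\le\sum\Psi(g^*_i)w_i+\varepsilon$$

for those pairs and data. Then one rule satisfies these inequalities with $\varepsilon=0$, for the whole family and all $g\ge0$.

**Proof:**

The product over $g$ of the sets of feasible vectors is compact. Each displayed inequality defines a closed subset. So does the requirement that two given data vectors agreeing up to $i$ receive the same $y_i$. These closed sets have the finite intersection property. ||

## 3. THE SEQUENTIAL DUAL PROBLEM AND ITS SOLUTION

A *profile* with *top* $\Lambda$ is a nondecreasing function $m:(0,\infty)\to(0,\Lambda]$ that equals $\Lambda$ from some point on. Put $m(t)=0$ for $t\le0$, and

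$$v(t)=\int_0^tm,\qquad a(\lambda)=\inf\{t>0:m(t)\ge\lambda\}.$$

For a cost $\Theta$ and $0\le u\le\Lambda$, define

$$T_m\Theta(u)=\Theta(0)+\int_0^u\int_{a(\lambda)}^{a(\lambda)+1}\theta(v(t))\,dt\,d\lambda. \tag{3.1}$$

Interchanging the integrations gives

$$T_m\Theta(u)=\Theta(0)+\int_0^\infty\theta(v(t))\,[u\wedge m(t)-u\wedge m(t-1)]\,dt. \tag{3.2}$$

The last integrand vanishes for large $t$ and is bounded in absolute value by the locally integrable function $|\theta(v)|m$.

We shall use the following continuity property. Suppose profiles $m_r$ converge to $m$ almost everywhere and all equal $\Lambda$ beyond a common point. Then $T_{m_r}\Theta\to T_m\Theta$ uniformly. Indeed, the part of (3.2) with $t\le\delta$ is at most $\int_0^{\Lambda\delta}|\theta|$ in absolute value. On the remaining bounded range, $v$ is strictly increasing and bounded away from zero, so $\theta(v_r)\to\theta(v)$ boundedly almost everywhere.

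A *ladder* is a profile which, for some integer $n$, has a constant value $\mu_l$ on each interval $((l-1)/n,\,l/n]$, $l\ge1$. These values are its *rungs*. Put $\mu_l=0$ for $l\le0$ and $v_l=(\mu_1+\dots+\mu_l)/n$. Then (3.2) becomes the finite sum

$$T_m\Theta(u)=\Theta(0)+\sum_{l\ge1}\frac{\Theta(v_l)-\Theta(v_{l-1})}{\mu_l}\,[u\wedge\mu_l-u\wedge\mu_{l-n}]. \tag{3.3}$$

Every profile $m$ is the limit of the ladders $m(\lceil nt\rceil/n)$, whose rungs are values of $m$.

### The Ladder Rule

The rule is an average of $n$ interleaved schemes, each of which opens a larger capacity when the previous one is exhausted. This device is adapted from randomized doubling in online bidding [cf. Chrobak, Kenyon, Noga and Young (2008)].

**Theorem 3.1:**

Let $m$ be a ladder with top $\Lambda$. On every design there is a rule on $\{g\ge0:\ g^*\le\Lambda\}$ such that, for all these $g$ and every cost $\Theta$,

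$$\sum_{i=1}^k\Theta(y_i)w_i\le\sum_{i=1}^kT_m\Theta(g_i^*)w_i .$$

**Proof:**

Let $x_j=g_jw_j$ and $x_j^l=e_j(\mu_{l-n})-e_j(\mu_l)\ge0$. By (2.1) and Lemma 2.1, $e_j(\Lambda)=0$, so $\sum_lx^l=nx$. By (2.2), $x^l(U)\le\mu_lw(U)$ for all upper sets. Apply Lemma 2.2 to $x^l$ and $\mu_l$ to obtain $z^l$, and put

$$y_i=\frac1{nw_i}\sum_lz_i^l .$$

This $y$ is feasible, and $y_i$ depends only on $g_1,\dots,g_i$.

Add the terms of $y_i$ in order of increasing $l$. The partial sum before term $l$ is at most $v_{l-1}$, and the term itself is at most $\mu_l/n=v_l-v_{l-1}$. By convexity,

$$[\Theta(y_i)-\Theta(0)]w_i\le\sum_l\frac{\Theta(v_l)-\Theta(v_{l-1})}{\mu_l}\,z_i^l .$$

By (2.1), $z^l(\Omega)=x^l(\Omega)=\sum_i[g_i^*\wedge\mu_l-g_i^*\wedge\mu_{l-n}]w_i$. Sum over $i$ and use (3.3). ||

### The Least Favorable Data

Identify a simple order of total weight one with a partition of $[0,1]$ into intervals, and vectors with step functions. Fix a ladder. We construct data $g(t)$, together with a reference function $s(t)$, by a *play* made of successive *steps*.

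Each step has a *level* $l\ge1$, and $s=v_l$ throughout the step. Steps of length zero are allowed. We keep *reserves* $\xi_0,\xi_1,\dots\ge0$ whose sum is the time remaining. Initially $\xi_0=1$ and the others are zero. There are two kinds of step.

* *Pulse $c$.* Put $W_c=\mu_c\xi_{c-1}$. The level is $c+n-1$, and $g=\mu_{c+n-1}$ for a time $W_c/\mu_{c+n-1}$. Reset $\xi_{c-1}$ to zero, and add $W_c(1/\mu_l-1/\mu_{l+1})$ to $\xi_l$ for $c\le l\le c+n-2$.
* *Pause $l$.* The level is $l$, and $g=0$ for a time $\xi_l$. Reset $\xi_l$ to zero.

A play begins with pulse 1. As long as time remains, a step of level $l$ is followed either by the next pulse, which raises the level, or by pause $l-1$, which lowers it.

After a step of level $l$, if the latest pulse was $c$, only $\xi_c,\dots,\xi_{l-1}$ can be nonzero. Hence both choices are available whenever time remains. If $\mu_N=\Lambda$, then $\xi_l$ is always zero for $l\ge N$, so no time remains after pulse $N$. There are therefore finitely many plays.

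**Lemma 3.2:**

In every play, all values of $g^*$ are rungs, $\int s=\int g$, and $\int\Theta(s)=\int T_m\Theta(g^*)$ for every cost $\Theta$.

**Proof:**

Put $W_c=0$ for pulses that do not occur. For $l\ge1$ let $b_l=\sum_{j\ge l}\xi_j$, and consider the sum of $b_l$ and the time already spent at levels $\ge l$. Pulse $c$ increases this sum by $W_c/\mu_l$ if $l-n<c\le l$. No other step changes it. Thus

$$|\{t:s(t)\ge v_l\}|=\frac1{\mu_l}\sum_{l-n<c\le l}W_c. \tag{3.4}$$

Let $G(t)=\int_0^tg$ and

$$Q_l(t)=\max_{0\le t'\le t}\,[G(t)-G(t')-\mu_l(t-t')].$$

This is the backlog of a server of speed $\mu_l$ with input $g$. We claim that $Q_l=\mu_lb_l$ at the end of each step, as long as pulse $l+1$ has not begun. There are three cases.

* During a pulse $c\le l-n$, whose rate is at most $\mu_l$, and during a pause $j<l$, both sides stay zero.
* A pulse with $l-n<c\le l$ adds $W_c(1-\mu_l/\mu_{c+n-1})$ to both sides.
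* A pause $j\ge l$ subtracts $\mu_l\xi_j$ from both sides.

If pulse $l$ does not occur, the claim gives $Q_l(1)=0$. If it does, then at its end $b_l$ is all the remaining time. The server is never idle again, and its final backlog is the input that arrives later. In either case (2.1) gives

$$\int(g^*-\mu_l)_+=Q_l(1)=\sum_{c>l}W_c. \tag{3.5}$$

The outer equality also holds for $l\le0$. Substituting (3.4) and (3.5) in (3.3) yields $\int\Theta(s)=\int T_m\Theta(g^*)$. The choice $\Theta(u)=u$ yields $\int s=\int g$.

Finally, let a maximal linear piece of the greatest convex minorant of $G$ end at $t$. Its slope is

$$\max_{t'<t}\frac{G(t)-G(t')}{t-t'},$$

and $t$ ends a step of positive length. If that step is a pulse, this maximum is the rate of the pulse, since no earlier rate is larger. If it is pause $l$, then $Q_l$ decreases to zero exactly at $t$, so the maximum is $\mu_l$. ||

**Theorem 3.3:**

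Let $m$ be a ladder with top $\Lambda$. Take any finite partition of $[0,1]$ whose division points include the endpoints of all steps of all plays. For every rule on this simple order there is a vector $g$, with $0\le g\le\Lambda$ and all $g_i^*$ rungs of $m$, such that for every cost $\Theta$,

$$\sum_{i=1}^k\Theta(y_i)w_i\ge\sum_{i=1}^kT_m\Theta(g_i^*)w_i .$$

**Proof:**

Let $D_j$ be the integral of $y-s$ up to the end of step $j$. It is determined by the first $j$ steps. Choose a pause next if $D_j>0$, and a pulse otherwise.

Let the resulting play have $r$ steps, with reference values $s_1,\dots,s_r>0$. By feasibility and Lemma 3.2, $D_0=D_r=0$. For every cost,

$$\int[\Theta(y)-\Theta(s)]\ge\sum_{j=1}^r\theta(s_j)(D_j-D_{j-1})=\sum_{j=1}^{r-1}D_j[\theta(s_j)-\theta(s_{j+1})].$$

Every term on the right is nonnegative by our choice of steps. Apply Lemma 3.2. ||

**Remark:**

Take $n=2$ and rungs $\frac12,1,1,\dots$. The two plays are $g=(1,0)$ and $g=(1,1)$, with $s=(\frac34,\frac14)$ and $s=(\frac34,\frac54)$. The first is used against a rule with $y_1>\frac34$, and the second otherwise.

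### The Minimax Value

For a cost $\Theta$ and a continuous function $\Psi$ on $[0,\Lambda]$, let

$$V_\Lambda(\Theta,\Psi)=\sup_{\text{designs}}\ \inf_{\text{rules}}\ \sup_{g\ge0,\ g^*\le\Lambda}\ \sum_i[\Theta(y_i)-\Psi(g_i^*)]w_i ,$$

where the designs have total weight one. Theorems 3.1 and 3.3, with approximation by ladders, give

$$V_\Lambda\le\max_{0\le u\le\Lambda}\,[T_m\Theta(u)-\Psi(u)]\quad\text{for every profile with top }\Lambda, \tag{3.6}$$

$$V_\Lambda\ge\inf_{t>0}\,[T_m\Theta(m(t))-\Psi(m(t))]\quad\text{for every profile with top at most }\Lambda. \tag{3.7}$$

The data $g=0$ give $V_\Lambda\ge\Theta(0)-\Psi(0)$. The next theorem says that these bounds always meet.

**Theorem 3.4:**

For every cost $\Theta$ and every continuous $\Psi$ on $[0,\Lambda]$,

$$V_\Lambda(\Theta,\Psi)=\inf_m\max_{0\le u\le\Lambda}[T_m\Theta(u)-\Psi(u)]=\max\Big\{\Theta(0)-\Psi(0),\ \sup_m\min_{l\ge1}[T_m\Theta(\mu_l)-\Psi(\mu_l)]\Big\}.$$

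The infimum is over ladders with top $\Lambda$, and the supremum over ladders with top at most $\Lambda$. The value is unchanged if only simple orders with equal weights, and only data $0\le g\le\Lambda$, are admitted.

**Proof:**

Fix $N$ and let $\lambda_c=c\Lambda/N$. For a probability vector $p=(p_1,\dots,p_N)$ put $t_c=p_c/\max_jp_j$. Let $m_p$ be the profile that takes the values $\lambda_1,\dots,\lambda_{N-1}$ on consecutive half-open intervals of lengths $t_1,\dots,t_{N-1}$, and the value $\Lambda$ afterward. The functions

$$f_c(p)=T_{m_p}\Theta(\lambda_c)-\Psi(\lambda_c),\qquad c=1,\dots,N,$$

are continuous. By Brouwer's theorem, some $p$ equals the Euclidean projection of $p+f(p)$ on the simplex. This means that $\sum_cf_c(p)(p'_c-p_c)\le0$ for every probability vector $p'$. Consequently

$$p_c>0\quad\text{implies}\quad f_c(p)=\eta,\qquad\text{where }\eta=\max_jf_j(p).$$

By (3.1), $T_{m_p}\Theta$ is linear on each $[\lambda_{c-1},\lambda_c]$. Hence

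$$\max_u\,[T_{m_p}\Theta(u)-\Psi(u)]\le\max\{\Theta(0)-\Psi(0),\,\eta\}+\varepsilon_N,$$

where $\varepsilon_N$ is the largest oscillation of $\Psi$ on these intervals.

Choose $d$ with $t_d=1$, and let $m'=m_p\wedge\lambda_d$. The profiles $m'$ and $m_p$ agree up to $a(\lambda_d)+1$, so $T_{m'}\Theta=T_{m_p}\Theta$ on $[0,\lambda_d]$. Every value of $m'$ is a $\lambda_c$ with $p_c>0$. For $m'$, the right side of (3.7) is therefore exactly $\eta$.

The upper and lower bounds now differ by at most $\varepsilon_N$, which tends to zero. Approximating $m_p$ and $m'$ by ladders proves both formulas.

The ladders approximating $m'$ have rungs in rational ratios. All their steps then have rational lengths, so Theorem 3.3 applies to a partition into equal parts. This proves the last assertion. ||

**Corollary 3.5:**

Let $\Theta$ be a cost and let $\Psi$ be continuous on $[0,\infty)$. The following are equivalent.

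(i) On every design, some rule satisfies $\sum\Theta(y_i)w_i\le\sum\Psi(g^*_i)w_i$ for all $g\ge0$.

(ii) This is true on every simple order with equal weights.

(iii) $\Theta(0)\le\Psi(0)$, and every ladder $m$ has a rung $\mu$ with $T_m\Theta(\mu)\le\Psi(\mu)$.

**Proof:**

Clearly (i) implies (ii). By Theorem 3.4, (ii) implies that $V_\Lambda\le0$ for all $\Lambda$, and this last statement is equivalent to (iii). It implies (i) by Lemma 2.3. ||

### The Delay Equation

For smooth functions the optimal profile can be found without a search.

**Theorem 3.6:**

Let the cost $\Theta$ be continuously differentiable on $[0,\infty)$. Let $\Psi$ have a continuous, strictly increasing derivative $\psi$ on $[0,\Lambda]$. Suppose that $\Theta(0)=\Psi(0)=0$ and that some $b>0$ satisfies

$$\Theta(b+\Lambda)-\Theta(b)=\Lambda\psi(\Lambda).$$

Extend $\psi^{-1}$ to the real line by the constants $0$ and $\Lambda$. Let $f(x)=b-\Lambda x$ on $[-1,0]$, and continue $f$, up to its first zero if it has one, by any solution of

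$$f'(x)=-\psi^{-1}\Big(\int_{x-1}^x\theta(f(t))\,dt\Big),\qquad x\ge0. \tag{3.8}$$

Let $\sigma_0$ be the value of $-f'$ at the first zero, and let $\sigma_0=0$ if there is no zero. Then

$$V_\Lambda(\Theta,\Psi)=\sigma_0\psi(\sigma_0)-\Psi(\sigma_0).$$

**Proof:**

On successive unit intervals, (3.8) is an ordinary differential system for $f$ and the integral, so a solution exists by Peano's theorem. Since $f$ is nonincreasing, so is $\sigma=-f'$. Also $\sigma$ is continuous, $\sigma(0)=\Lambda$, and $\inf\sigma=\sigma_0$.

Take $x\ge0$ with $\sigma(x)>0$. Define a profile by $m(t)=\sigma(x-t)$ for $0<t\le x$, and $m=\Lambda$ afterward. Then $v(t)=f(x-t)-f(x)$ on $[0,x+1]$, and (3.8) gives

$$\int_t^{t+1}\theta(v)\le\psi(\sigma(x-t)),\qquad0\le t\le x,$$

with equality if $f(x)=0$. By (3.1),

$$T_m\Theta(u)-\Psi(u)\le\int_0^u[\psi(\lambda\vee\sigma(x))-\psi(\lambda)]\,d\lambda\le\sigma(x)\psi(\sigma(x))-\Psi(\sigma(x)).$$

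Let $\sigma(x)$ decrease to $\sigma_0$ and use (3.6). This proves the upper bound.

If $\sigma_0=0$, the lower bound is $V_\Lambda\ge0$, which we already have. If $\sigma_0>0$, take $x$ to be the first zero. Both inequalities in the last display are then equalities for $u\ge\sigma_0$, and (3.7) applies. ||

## 4. APPLICATIONS

### Least Squares with Bounded Data

Let $\Theta(u)=\Psi(u)=u^2$ and $\Lambda=1$. In Theorem 3.6 we have $b=\frac12$. On $[0,1]$, up to the first zero, (3.8) becomes

$$f''+f=\tfrac32-x,\qquad f(0)=\tfrac12,\quad f'(0)=-1 .$$

Thus $f(x)=\frac32-x-\cos x$, whose first zero is $x_0=0.8118\ldots$. For data in $[0,1]$, the minimax value of $\sum(y_i^2-g_i^{*2})w_i$, in the worst case over designs of total weight one, is exactly

$$(1-\sin x_0)^2=0.0753\ldots .$$

### Production and Consumption

Let $\Theta$ be a cost with $\Theta(0)=0$ and $\Theta>0$ elsewhere. Apply Corollary 3.5 with $\Psi=C\Theta$. The least multiple of the minimum cost in (1.1) that can be guaranteed sequentially, for every number of periods, is

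$$C(\Theta)=\sup_m\,\min_{l\ge1}\frac{T_m\Theta(\mu_l)}{\Theta(\mu_l)}, \tag{4.1}$$

where $m$ runs over all ladders. When finite, this factor can be guaranteed on every partial order.

The constraints of (1.1) also describe a consumer with income rate $g_i$ who may save but not borrow. Let the utility $F$ be continuous and concave, with $F(0)=0$ and $F>0$ elsewhere. Take $\Theta=-F$ and $\Psi=-CF$, and write $T_mF=-T_m(-F)$. The largest fraction of the utility attainable with foresight that can be guaranteed without it, for every number of periods, is

$$\inf_m\,\max_{l\ge1}\frac{T_mF(\mu_l)}{F(\mu_l)} .$$

### Speed Scaling with a General Power Function

An instance is a finite list of jobs, numbered in order of release. Job $j$ requires work $x_j$ during a time interval $I_j$, and becomes known at the left end of $I_j$. One processor may interrupt jobs freely, and uses power $\Theta(s)$ at speed $s$.

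Yao, Demers and Shenker (1995) construct a schedule, with speed $s^*$, that is optimal for every convex $\Theta$. It runs each job only where $s^*$ is smallest on that job's interval. It follows that, for $\mu\ge 0$,

$$\int(s^*-\mu)_+=\max_J\Big[x(J)-\mu\Big|\bigcup_{j\in J}I_j\Big|\Big]. \tag{4.2}$$

Indeed, feasibility gives $\ge$, and the set $J$ of jobs run at speeds above $\mu$ gives equality.

**Theorem 4.1:**

Let $\Theta$ be a cost with $\Theta(u)/u\to\infty$, let $\Psi$ be continuous on $[0,\infty)$, and let $\Theta(0)=\Psi(0)=0$. An online algorithm with $\int\Theta(s)\le\int\Psi(s^*)$ on every instance exists if and only if condition (iii) of Corollary 3.5 holds. In particular, if $\Theta>0$ on $(0,\infty)$, the optimal competitive ratio is (4.1).

**Proof:**

Given data on a simple order, release a job of size $g_iw_i$ at the start of period $i$, due at the end of the last period. Then $s^*=g^*$. The mean speeds of an online algorithm over the periods form a rule of no greater cost. This proves necessity.

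For sufficiency, cut time at all endpoints of the $I_j$. Order the jobs and the resulting intervals by placing each job below the intervals contained in its $I_j$. Give job $j$ mass $x_j$ and weight zero. Give each interval mass zero and weight equal to its length.

Then $\Phi(x^{(j)}-\mu w)$ is the right side of (4.2) for the first $j$ jobs. Hence the amounts $x_j^l$ in the proof of Theorem 3.1 are known when job $j$ is released. By (2.2), the sum of $x_j^l$ over the jobs with $I_j\subset I$ is at most $\mu_l|I|$, for every interval $I$. Under this condition a processor of speed $\mu_l$, working on the earliest deadline first, finishes all these amounts in time [Horn (1974)].

Simulate one such processor for each $l$, and work on each job at $1/n$ times the sum of its simulated rates. The calculation in Theorem 3.1, with (4.2) in place of (2.1), gives $\int\Theta(s)\le\int T_m\Theta(s^*)$ whenever $s^*\le\Lambda$. Under (iii), Theorem 3.4 supplies ladders with $T_m\Theta\le\Psi+\varepsilon$ on $[0,\Lambda]$, for any $\Lambda$ and $\varepsilon>0$.

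Now argue as in Lemma 2.3. For each instance, the feasible vectors of job rates with cost at most $\int\Psi(s^*)+1$ form a closed, convex, uniformly integrable subset of $L^1$, which is weakly compact. The cost inequalities are weakly closed conditions. So is the requirement that two instances agreeing before time $t$ receive the same rates before $t$. The finite intersection property gives an online algorithm with $\varepsilon=0$. Its total speed can be devoted to one job at a time, earliest deadline first. ||

## 5. SIMULTANEOUS GUARANTEES FOR SEVERAL POWER COSTS

The ladder rule does not depend on $\Theta$, but the best ladder for a given ratio does. We now ask whether some other rule could avoid this choice, as $g^*$ does in the original problem. For $\alpha>1$ and $h>0$, let

$$R(\alpha,h)=\int_0^1\Big(\frac{e^{ht}}h\Big)^{\alpha-1}dt=\frac{e^{(\alpha-1)h}-1}{(\alpha-1)h^\alpha}.$$

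**Theorem 5.1:**

Let $S$ be a nonempty subset of $(1,\infty)$, and let a finite number $C_\alpha$ be given for each $\alpha\in S$. The following are equivalent.

(i) On every design, one rule satisfies $\sum y_i^\alpha w_i\le C_\alpha\sum(g_i^*)^\alpha w_i$ for all $g\ge0$ and all $\alpha\in S$.

(ii) This is true on every simple order, with arbitrary weights.

(iii) There is one $h>0$ such that $C_\alpha\ge R(\alpha,h)$ for all $\alpha\in S$.

The proof rests on the following lemma. For an integer $n\ge2$ put $q=e^{h/n}$ and

$$\gamma_n(\alpha,h)=(q-1)\sum_{d=1}^{n-1}\big(1-q^{-(\alpha-1)d}\big)-\big(1-q^{-(\alpha-1)n}\big).$$

**Lemma 5.2:**

Assume (ii). Let $\alpha_1,\alpha_2\in S$, possibly equal. Suppose that $\sum_i\beta_i\gamma_n(\alpha_i,h)=0$, where $\beta_1,\beta_2>0$ and $\beta_1+\beta_2=1$. Then $C_{\alpha_i}\ge q^{-\alpha_i}R(\alpha_i,h)$ for at least one $i$.

**Proof:**

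We put weights on the plays and the two exponents so that the expected marginal cost is a martingale. The pattern resembles the extremal martingales of Dubins and Gilat (1978).

*The plays.* Fix $N\ge2$ and use the ladder $\mu_l=q^{\min(l,N+n)}$, $l\ge1$. For $l\le N+n$,

$$v_l=\kappa(q^l-1),\qquad \kappa=\frac{q}{n(q-1)}.$$

Admit only the plays in which pulse $N$, if it occurs, is followed by pauses alone. Count that pulse and these pauses as one final step of level $N+n-1$. By (3.5), $g^*\le\mu_N$. A pulse $c<N$ is followed either by $d\le n-2$ pauses and the next pulse, or by $n-1$ pauses, which end the play.

The initial segments $\nu$ of plays form a tree whose leaves are the plays $\omega$. Let $l(\nu)$ be the level of the last step of $\nu$, and put $\tilde s=\kappa q^{l(\nu)}$ during that step. Then $\tilde s\ge s$ always, and $\tilde s=s+\kappa$ except in the final step just described.

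*The weights.* Let

$$B_d=\sum_i\beta_i\big(1-q^{-(\alpha_i-1)d}\big),\qquad r_d=qB_d/B_{d+1}.$$

Since $B_d$ is increasing and concave in $d$, with $B_0=0$, we have $0=r_0\le r_1\le\dots\le r_{n-1}<q$.

Give each node ending in a pulse a multiplier $\rho$, with $\rho=1$ for pulse 1. If the next pulse comes after $d$ pauses, its multiplier is $\rho(r_{d+1}-r_d)$. To the node reached by $d\ge0$ pauses from a pulse of level $l$ and multiplier $\rho$, assign

$$\pi_i(\nu)=\rho\beta_iq^{-\alpha_il}\,(1-r_dq^{-\alpha_i})\ge0,\qquad P(\nu)=\sum_i\pi_i(\nu)\,q^{(\alpha_i-1)l(\nu)}.$$

As $l(\nu)=l-d$,

$$P(\nu)=\rho q^{-l}\Big[1-B_d-\frac{r_d}q(1-B_{d+1})\Big]=\rho q^{-l}\Big(1-\frac{r_d}q\Big).$$

These formulas show that each of $\pi_1$, $\pi_2$ and $P$ is additive: its value at a node other than a leaf is the sum of its values at the two children. At the root, $\pi_1+\pi_2\le1$ and $P\le1$.

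*A renewal equation.* Let $M_c$ be the sum of $\rho W_c/\mu_c$ over the nodes ending in pulse $c$. Thus $M_1=1$; put $M_c=0$ for $c\le0$.

For $1\le j\le n-1$, pulse $c$ adds $(q-1)q^{-j}W_c/\mu_c$ to $\xi_{c+j-1}$. This amount is used by pulse $c+j$ exactly when the intervening numbers of pauses are less than $n-j,\dots,n-1$ respectively. Summing over such continuations multiplies $\rho$ by

$$r_{n-j}\cdots r_{n-1}=q^jB_{n-j}/B_n.$$

Hence

$$M_c=\sum_{j=1}^{n-1}\frac{(q-1)B_{n-j}}{B_n}\,M_{c-j},\qquad2\le c\le N .$$

The hypothesis on $\gamma_n$ says that the coefficients sum to one. So $M_c$ is the probability that a random walk started at 1, with these step probabilities, visits $c$. In particular $M_c\le1$ and $\sum_{c\le N}M_c\to\infty$.

By (3.5), $\int(g^*)^\alpha\ge\sum_{c\ge2}\mu_{c-1}^{\alpha-1}W_c$. Additivity therefore gives

$$\sum_\omega\pi_i(\omega)\int(g^*)^{\alpha_i}\ \ge\ \beta_iq^{1-\alpha_in}\sum_{c=2}^NM_c\ \longrightarrow\ \infty\qquad(N\to\infty). \tag{5.1}$$

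Let $\tau$ be the time remaining when pulse $N$ begins. It consists of reserves added by the preceding $n-1$ pulses, and pulse $c$ adds at most $W_c/\mu_c$ in all. From one pulse to the next, the total multiplier changes by the factor $r_{n-1}<q$. So the sum of $\rho\tau$ over the nodes ending in pulse $N$ is at most $\sum_{j=1}^{n-1}q^jM_{N-j}\le nq^n$. At those nodes $P\tilde s=\kappa\rho$. Consequently

$$\sum_\omega P(\omega)\int(\tilde s-s)\le\kappa+\kappa nq^n. \tag{5.2}$$

*The cost of the reference function.* For $0<\lambda\le\mu_N$ we have $e^{ha(\lambda)}\ge\lambda/q$, and $m(t)\ge e^{ht}$ for $0<t\le a(\lambda)+1$. Thus

$$v(a(\lambda)+t)\ge(\lambda e^{ht}/q-1)/h,\qquad0\le t\le1 .$$

Once $\lambda$ exceeds a bound independent of $N$, the right side is at least $q^{-\alpha/(\alpha-1)}\lambda e^{ht}/h$. By (3.1) and Lemma 3.2, every admitted play satisfies

$$\int s^{\alpha_i}\ge q^{-\alpha_i}R(\alpha_i,h)\int(g^*)^{\alpha_i}-A, \tag{5.3}$$

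with $A$ independent of $N$ and of the play.

*The comparison.* Take the rule given by (ii) on a partition containing the endpoints of all steps. The integral $\delta(\nu)$ of $y-\tilde s$ over the last step of $\nu$ depends only on $\nu$. Convexity and $\tilde s\ge s$ give, for each play $\omega$,

$$C_{\alpha_i}\int(g^*)^{\alpha_i}\ge\int y^{\alpha_i}\ge\int s^{\alpha_i}+\alpha_i\kappa^{\alpha_i-1}\sum_{\nu\le\omega}q^{(\alpha_i-1)l(\nu)}\delta(\nu),$$

where the sum is over the initial segments of $\omega$.

Suppose the lemma is false. By (5.3), there are $\varepsilon>0$ and $A'\ge0$, independent of $N$, such that for both $i$ and every play,

$$\varepsilon\int(g^*)^{\alpha_i}\le A'-\sum_{\nu\le\omega}q^{(\alpha_i-1)l(\nu)}\delta(\nu).$$

Multiply by $\pi_i(\omega)$ and sum over $i$ and $\omega$. By additivity, and because $\int y=\int s$, the last term becomes

$$-\sum_\nu P(\nu)\delta(\nu)=\sum_\omega P(\omega)\int(\tilde s-y)=\sum_\omega P(\omega)\int(\tilde s-s).$$

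So the right side stays bounded by (5.2), while the left side tends to infinity by (5.1). This is a contradiction. ||

**Proof of Theorem 5.1:**

Assume (iii), and take $m(t)=\min(\varepsilon e^{ht},\Lambda)$ with $0<\varepsilon<\Lambda$. Then $v(t)\le\varepsilon e^{ht}/h$ and $\varepsilon e^{ha(\lambda)}=\lambda\vee\varepsilon$. For $\Theta(u)=u^\alpha$, (3.1) gives

$$T_m\Theta(u)\le R(\alpha,h)(u^\alpha+\alpha\varepsilon^\alpha).$$

Approximate $m$ by ladders, and apply Theorem 3.1 and Lemma 2.3. This proves (i), which implies (ii).

Assume (ii). As $n\to\infty$,

$$\gamma_n(\alpha,h)\to\gamma(\alpha,h)=h-\frac\alpha{\alpha-1}\big(1-e^{-(\alpha-1)h}\big),$$

and $\gamma$ has the sign of $\partial R/\partial h$. As a function of $h$, $\gamma$ is strictly convex, vanishes at zero with negative slope, and tends to infinity. So it has a single positive zero $h_\alpha$, and $R(\alpha,\cdot)$ decreases before $h_\alpha$ and increases after it. Also $R\to\infty$ as $h\to0$ or $h\to\infty$. Each set

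$$H_\alpha=\{h>0:R(\alpha,h)\le C_\alpha\}$$

is therefore either empty or a compact interval containing $h_\alpha$.

By the intermediate value theorem, $\gamma_n(\alpha,\cdot)$ has zeros tending to $h_\alpha$ as $n\to\infty$. Lemma 5.2 with $\alpha_1=\alpha_2=\alpha$ gives $C_\alpha\ge R(\alpha,h_\alpha)$. Thus no $H_\alpha$ is empty.

Suppose $H_{\alpha_1}$ and $H_{\alpha_2}$ are disjoint, and choose $h$ strictly between them. For large $n$, the numbers $\gamma_n(\alpha_1,h)$ and $\gamma_n(\alpha_2,h)$ have opposite signs, and $C_{\alpha_i}<q^{-\alpha_i}R(\alpha_i,h)$ for both $i$. This contradicts Lemma 5.2. The compact intervals $H_\alpha$ therefore meet pairwise, and so have a common point. ||

**Corollary 5.3:**

The best factor for the single cost $y^\alpha$, $\alpha>1$, in the worst case over designs, is $R(\alpha,h_\alpha)$. For any two distinct exponents greater than one, there is a simple order on which no rule guarantees both best factors.

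**Proof:**

By Theorem 5.1 it is enough to show that $h_\alpha$ is strictly monotone. Put $x=(\alpha-1)h_\alpha$. Then $\alpha=x/(1-e^{-x})$, which increases with $x$. Also

$$\frac1{h_\alpha}=\frac1{1-e^{-x}}-\frac1x$$

is the mean of the density proportional to $e^{xt}$ on $[0,1]$, and so increases strictly with $x$. ||

**Remark:**

The proof of Theorem 4.1 carries Theorem 5.1 over to speed scaling with arbitrary deadlines. One online algorithm is $C_\alpha$-competitive for all $\alpha\in S$ exactly when (iii) holds. The best factors for $\alpha=2$ and $\alpha=3$ are about $1.544$ and $2.814$. Among algorithms that are best for $\alpha=2$, the least factor for $\alpha=3$ is $R(3,h_2)\approx2.869$. Among those that are best for $\alpha=3$, the least factor for $\alpha=2$ is $R(2,h_3)\approx1.557$.

## REFERENCES

Bansal, N., Chan, H.-L., Katz, D. and Pruhs, K. (2012). Improved bounds for speed scaling in devices obeying the cube-root rule. *Theory of Computing* 8, 209–229.

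Bansal, N., Kimbrel, T. and Pruhs, K. (2007). Speed scaling to manage energy and temperature. *J. ACM* 54, Article 3.

Barlow, R. E. and Brunk, H. D. (1970). The isotonic regression problem and its dual. Technical Report No. 51, Department of Statistics, Stanford University. Published in *J. Amer. Statist. Assoc.* 67 (1972), 140–147.

Chrobak, M., Kenyon, C., Noga, J. and Young, N. E. (2008). Incremental medians via online bidding. *Algorithmica* 50, 455–478.

Dubins, L. E. and Gilat, D. (1978). On the distribution of maxima of martingales. *Proc. Amer. Math. Soc.* 68, 337–338.

Fujishige, S. (1980). Lexicographically optimal base of a polymatroid with respect to a weight vector. *Math. Oper. Res.* 5, 186–196.

Horn, W. A. (1974). Some simple scheduling algorithms. *Naval Res. Logist. Quart.* 21, 177–185.

Kotłowski, W., Koolen, W. M. and Malek, A. (2016). Online isotonic regression. *Proc. 29th Conference on Learning Theory*. arXiv:1603.04190.

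Topkis, D. M. (1978). Minimizing a submodular function on a lattice. *Operations Research* 26, 305–321.

Veinott, A. F., Jr. (1971). Least $d$-majorized network flows with inventory and statistical applications. *Management Science* 17, 547–567.

Yao, F., Demers, A. and Shenker, S. (1995). A scheduling model for reduced CPU energy. *Proc. 36th IEEE Symposium on Foundations of Computer Science*, 374–382.
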